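# How Many Levels of an Optimal Naïve Bayes Decision Tree Can Be Precomputed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Naïve Bayes assumption, the best last test of a fixed-depth decision tree can be read from a table indexed by the class posterior. With two classes this removes one level from an exhaustive search, and it has been suggested that deeper tables would remove more. This paper determines how much more. Consider $n$ features with $r$ values each and $K\ge3$ classes, where $K$, $r$ and the depth $d$ are fixed. We construct models in which a table of convex regions, naming only the first feature of an optimal depth-$q$ subtree ($q\ge2$), needs $\Omega(n^E)$ regions, where $E=\sum_{j<q}\min(r^j,K-1)$. This exponent is exact. Enumerating the upper levels and tabulating the lower ones therefore takes time at least $n^{(1-1/K)d-O(\log K)}$ in the worst case. We nearly attain this limit with a randomized algorithm that finds an optimal tree in time $n^{d-\lfloor d/K\rfloor+\varepsilon}$, times a polynomial in the bit length of the probabilities. Finally, assuming the randomized Strong Exponential Time Hypothesis, for every $d\ge2$ and $\varepsilon>0$ there is a constant $K$ such that no algorithm handles $K$ classes and $K$-valued features in time $O(n^{d-\varepsilon})$.

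## 1 Introduction

A classifier that can afford only $d$ tests per instance, and may choose each test after seeing the earlier outcomes, is a decision tree of depth $d$. With $n$ features, dynamic programming finds the most accurate such tree in time of order $n^d$. Farhangfar, Greiner and Zinkevich (2008) observed that, under the Naïve Bayes (NB) assumption, the value of an unused final test depends on the earlier outcomes only through the class posterior. For two classes, their OPTNBDT algorithm tabulates this dependence in an *opt-feature list*, and so takes $O(n^{d-1}\log n)$ time for fixed depth and arity. They propose tabulating the last $q$ levels in the same way. They also remark that their analysis carries over to any finite number of classes.

This paper asks what these two extensions can achieve. Throughout, the number of classes $K$, the arity $r$ and the depth $d$ are constants. We find that, for $K\ge3$, tabulation can save at most $d/K+O(\log K)$ levels, and that $\lfloor d/K\rfloor$ levels can in fact be saved, up to a factor $n^\varepsilon$ and a polynomial in the bit length. The first statement is unconditional, but concerns only methods that write out a table. For arbitrary algorithms we use the randomized Strong Exponential Time Hypothesis (SETH). It implies that even the original one-level speedup fails once $K$ and $r$ are large enough constants, depending on $d\ge2$.

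Section 2 reviews related work. Section 3 determines the worst-case size of a depth-$q$ table. Section 4 presents the algorithm, and Section 5 proves the conditional lower bound.

## 2 Literature Review

Krause and Guestrin (2009) show that optimal conditional planning in NB models is PP-hard when the budget is part of the input. This does not determine the exponent at a fixed depth. For that question we have found no published algorithm that saves more than the one level of Farhangfar *et al.* (2008). Chan and Darwiche (2003) halve an exponent in a related task, compiling a given two-class NB classifier, by grouping the log-odds into intervals.

Optimal accuracy is a convex piecewise linear function of the posterior (Smallwood & Sondik 1973), and sums of such functions correspond to Minkowski sums of polytopes. A sum of $K-1$ polytopes in $\mathbb R^K$ can have as many vertices as the product of their vertex counts (Fukuda & Weibel 2007). Longer sums are controlled by their subsums of $K-1$ terms (Weibel 2012; Montúfar, Ren, & Zhang 2022). Our counting tool iterates this last principle. Those papers' lower bounds choose the summands freely, whereas ours must draw every subtree from one pool of NB features.

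Our algorithm adapts the random samples and conflict lists of Clarkson (1988) to nested maxima and sums. It avoids repeated features by a form of color coding (Alon, Yuster, & Zwick 1995).

Section 5 follows the reductions from orthogonal vectors to low-dimensional inner products of Williams (2018) and Chen (2020). Saha, Xu and Ye (2026) recently brought the dimension down to any efficiently computable superconstant function, by using number fields. That idea is theirs, and the Chinese remainder step that we use is Chen's. We add a version for $d$-fold products and its realization by an NB model.

## 3 The Size of a Table

### 3.1 Foundations

The classes are $0,\dots,k$, where $k=K-1\ge1$. Each feature in the set $\mathcal F$ takes values $0,\dots,r-1$, where $r\ge2$. A *model* gives the prior and the probabilities $P(F=f\mid c)$ as rationals of at most $L$ bits, where $L\ge\log_2 n$. No feature may appear twice on a path. An extra test never lowers accuracy, so we assume $n\ge d$ and consider only full trees.

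For nonnegative class weights $y$, a tree with optimally labeled leaves has accuracy
$$\mathrm{Acc}(T,y)=\sum_{\text{root-to-leaf paths }\pi}\ \max_c\, y_c\,P(\pi\mid c).$$
Let $V_q^U(y)$ be the best accuracy of a depth-$q$ tree that uses only features in $U\subseteq\mathcal F$. Then $V_0^U(y)=\max_c y_c$, and
$$V_q^U(y)=\max_{F\in U}\sum_f V_{q-1}^{U\setminus\{F\}}\Big(\big(y_c\,P(F=f\mid c)\big)_c\Big).\tag{1}$$
These functions are homogeneous. It therefore suffices to know them on the simplex $\Delta$ of posteriors, which we regard as a subset of $\mathbb R^k$.

The opt-feature list generalizes in two natural ways.

- A *depth-$q$ tree list* is a set of trees that contains an optimal depth-$q$ tree for every posterior.
- A *depth-$q$ table* covers $\Delta$ by convex regions. Each region is labeled with one feature, which at every point of the region is the root of some optimal depth-$q$ tree.

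A table could be much smaller than a tree list, as it need not distinguish trees with the same root. We will see that in the worst case it is not. Put
$$E=E(q)=\sum_{j=0}^{q-1}\min(r^j,k).$$

### 3.2 A Model That Needs a Large Table

We build a model in which the regions of optimality form a Voronoi diagram with $\Omega(n^E)$ sites.

**Routes and slots:** Let $\kappa=\min(k,r^{q-1})$. We use class $0$ as a background class, together with the classes $1,\dots,\kappa$. Any other class receives weight zero. In this subsection $c$ ranges over $1,\dots,\kappa$.

The *route* of $c$ is the string $w_c(0)\cdots w_c(q-1)$ of base-$r$ digits of $c-1$, least significant first. A *slot* is a prefix of a route of length less than $q$, and names an internal node of the complete $r$-ary tree. There are $\min(r^j,k)$ slots of length $j$, and so $E$ in all.

Distribute the features among the slots so that each slot gets at least $m=\lfloor n/E\rfloor$. Call the features $F_1,\dots,F_{m_0}$ of the empty slot the *top features*. For a feature $F$ in a slot of length $j$, define the *signal* of each class $c$ to be $\sigma_F(c)=w_c(j)$.

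**The probabilities:** Let $u_0=r-1$, and let $u_f=-1$ for $f\ne0$. Define
$$\gamma_f(t)=\frac{1-(r-1)t^2+2u_ft}{1+(r-1)t^2}.$$
Then $\sum_f\gamma_f(t)^2=r$, $\gamma_f(0)=1$ and $\gamma_f'(0)=2u_f\neq0$. Each feature has a parameter $t_F\in[0,\delta]$, for a small constant $\delta$. Set
$$P(F=f\mid0)=\frac{\gamma_f(t_F)^2}{r},\qquad P\big(F=\sigma_F(c)\mid c\big)=\frac34\,\gamma_{\sigma_F(c)}(t_F).$$
Class $c$ divides its remaining probability equally among the other values.

We consider the weights $y_0=1$ and $y_c=2z_c(3r/4)^{-q}$, where $z$ lies in a small fixed box around $(1,\dots,1)$. Segments in this box correspond to segments in $\Delta$.

**Accuracy as a distance:** In a depth-$q$ tree $T$, class $c$ *owns* the path that follows $\sigma_F(c)$ at every node, and the leaf at its end. Let $G_c(T)$ be the product of $\gamma_{\sigma_F(c)}(t_F)$ along this path. We take $\delta$ small enough that every vector $G(T)$ lies in the box.

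Suppose first that all $t_F=0$ and all $z_c=1$. Then class $0$ has weight $r^{-q}$ at every leaf. Class $c$ has weight $2r^{-q}$ at its own leaf, and at most $\frac23r^{-q}$ at any other. So, for a small enough box and $\delta$, every owned leaf is labeled by one of its owners, and every other leaf is labeled $0$.

At the leaf owned by $c$, class $c$ has weight $2z_cG_cr^{-q}$ and class $0$ has weight $G_c^2r^{-q}$. Hence
$$\mathrm{Acc}(T,y)=1+r^{-q}\sum_{c\text{ labels a leaf}}\big(2z_cG_c-G_c^2\big).$$
Each summand is close to $1$. Call $T$ *separating* if the $\kappa$ classes own distinct leaves. Then every separating tree beats every other tree, and a separating tree has
$$\mathrm{Acc}(T,y)=1+r^{-q}\big(\|z\|^2-\|z-G(T)\|^2\big).\tag{2}$$
Thus the optimal trees are the separating trees whose vector $G(T)$ is nearest to $z$.

**Choosing the parameters:** A *selection* $S$ picks one feature from each nonempty prefix among the slots. There are at least $m^{E-1}$ selections. Let $T(i,S)$ have $F_i$ at its root, the features of $S$ at their slots, and arbitrary legal features elsewhere. In this tree each class owns its route, so the tree is separating.

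Give $F_i$ the parameter $i\tau$, where $\tau>0$ is chosen last. Let $H(T)$ be the value of $G(T)$ at $\tau=0$. As $H(T(i,S))$ does not depend on $i$, we write it as $H(S)$. Then
$$G_c(T(i,S))=\gamma_{w_c(0)}(i\tau)\,H_c(S).$$
We choose the other parameters to satisfy two conditions.

- **(a)** For each $c$, the products $\prod_{F\in A}\gamma_{\sigma_F(c)}(t_F)$ are distinct, as $A$ ranges over the sets of at most $q$ non-top features.
- **(b)** For all selections $S\ne S'$, we have $\sum_c u_{w_c(0)}H_c(S)\big(H_c(S')-H_c(S)\big)\ne0$.

These conditions ask that $n^{O(1)}$ rational functions of constant degree not vanish. None is identically zero. For (a), this holds because each $\gamma_f$ is nonconstant.

For (b), take $F\in S'\setminus S$ and set all other parameters to $0$. The routes through the slot of $F$ share their first digit, say $f$. The sum becomes $u_f\sum_c(\gamma_{\sigma_F(c)}(t_F)-1)$, taken over the classes with these routes. This has a nonzero limit as $t_F\to\infty$.

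By the Schwartz–Zippel lemma, both conditions can therefore be met on a grid of $O(\log n)$-bit rationals in $[0,\delta]$.

**Tree lists:** By (a), different selections have different vectors $H(S)$. Also, each $\gamma_f$ is strictly monotone near $0$. So for small $\tau$, the points $G(T(i,S))$ are all distinct, and there are at least $m^E$ of them. By (2), a tree that is optimal at one of these points has that point as its vector $G$. Every tree list therefore contains at least $m^E$ trees.

**Tables:** Now let $K\ge3$ and $q\ge2$, so that $\kappa\ge2$. We first claim that
$$H(T)=H(S)\ \Longrightarrow\ \text{the root of $T$ is some $F_j$, and }G(T)=G(T(j,S)).\tag{3}$$
By (a), the path owned by $c$ in $T$ tests exactly the $q-1$ features of $S$ on the route of $c$, together with one top feature. The root of $T$ lies on the paths owned by classes $1$ and $2$. Their routes differ in the first digit, so they share no feature of $S$. Hence the root is a top feature $F_j$. It is then the top feature on every owned path, which proves (3).

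Call $G(T(i,S))$ a *witness* if $1<i<m_0$. For small $\tau$, (2) and (3) show that $F_i$ is the only optimal root at this witness. Suppose that one region of a table contains two witnesses. They must have the same index $i$, so they come from selections $S\neq S'$. By convexity, the region also contains
$$z=(1-\eta)\,G(T(i,S))+\eta\,G(T(i,S')).$$
Choose $\eta>0$ so small that $(1-\eta)H(S)+\eta H(S')$ is strictly closer to $H(S)$ than to any other value of $H$. For small $\tau$, every tree that is optimal at $z$ then has $H(T)=H(S)$. By (3), its root $F_j$ minimizes $D(j\tau)$, where
$$D(t)=\sum_c\big(z_c-\gamma_{w_c(0)}(t)H_c(S)\big)^2.$$
At $\tau=0$, the derivative $D'(0)$ is $-4\eta$ times the sum in (b), and so is nonzero. For small $\tau$, therefore, $D$ is strictly monotone on $[0,m_0\tau]$. The optimal root at $z$ is then $F_1$ or $F_{m_0}$, contradicting the label $F_i$.

So each region contains at most one witness, and there are at least $(m-2)m^{E-1}$ witnesses. The nonzero quantities used to choose $\eta$ and $\tau$ have $O(\log n)$ bits, and hence absolute value at least $n^{-O(1)}$. Both $\eta$ and $\tau$ can thus be inverse polynomials in $n$.

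### 3.3 Counting Regions

The following count shows that the exponent $E$ cannot be raised. It is also needed in Section 4.

A *formula of height $0$* is a maximum of at most $K$ affine functions on $\mathbb R^k$. A *formula of height $h$* is a maximum $g=\max_i\phi_i$ of at most $n$ *terms*, each a sum of $r$ formulas of height $h-1$. Unrolling (1) expresses $V_q^U$ as a formula of height $q$.

A *strategy* chooses one term and, recursively, a strategy for each of that term's $r$ subformulas. At height $0$ it chooses one affine function. Each strategy defines an affine function, and $g$ is the maximum of these $n^{O(1)}$ functions. For $V_q^U$, the strategies are the labeled trees.

The *canonical strategy* at $x$ always makes the first choice that is optimal at $x$. A *cell* is the set of points with a given canonical strategy.

Cells are convex. By induction, the chosen strategies for the subformulas of $\phi_i$ are canonical on a convex set, and $\phi_i$ is affine there. The remaining conditions are $\phi_{i'}<\phi_i$ for $i'<i$, and $\phi_{i'}\le\phi_i$ for $i'>i$. These define a convex subset, since each $\phi_{i'}$ is convex.

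The *overlay* of $s$ formulas consists of the nonempty intersections of one cell from each. Let $M_h(s)$ be its largest possible size at height $h$. Fixing the chosen terms gives
$$M_0(s)\le K^s,\qquad M_h(s)\le n^sM_{h-1}(rs).\tag{4}$$

**Only $k$ formulas matter at a time:** For $s\ge k$, we claim that the size of an overlay is at most the total size of the overlays of its $\binom sk$ subfamilies of $k$ formulas.

Pick a point in each member of the overlay. Shrink every cell of every formula to the convex hull of the picked points that it contains. The shrunken cells are compact, and those of one formula are disjoint. Each member of the overlay still gives a nonempty intersection of $s$ shrunken cells. Let $x$ be the lexicographically least point of that intersection.

Apply Helly's theorem to these $s$ cells and the convex set of points lexicographically smaller than $x$. It shows that $x$ is already the least point in the intersection of some $k$ of the cells. Those $k$ cells determine $x$, and $x$ determines all $s$ cells. This proves the claim. (The lexicographic argument is standard; see Matoušek 2002, Section 8.1.)

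Alternating the claim with (4) costs a factor $O(n^{\min(r^j,k)})$ at distance $j$ from the root. Hence
$$M_q(1)=O(n^{E(q)}),\qquad M_h(s)=O(n^{kh})\ \text{ for every constant }s.\tag{5}$$
The cells of $V_q^{\mathcal F}$ supply both a tree list and a table. We have proved:

**Theorem 1.** *Fix $K\ge2$, $r\ge2$ and $q\ge1$. For every large $n$, there is a model with $O(\log n)$-bit probabilities in which every depth-$q$ tree list has $\Omega(n^{E(q)})$ trees. If $K\ge3$ and $q\ge2$, every depth-$q$ table for this model also has $\Omega(n^{E(q)})$ regions. Conversely, every model has a tree list and a table of size $O(n^{E(q)})$.*

For example, with binary features and three classes, the worst-case size is $\Theta(n^{2q-1})$.

In general, $E(q)\ge k(q-\lambda)$, where $\lambda=\lceil\log_rk\rceil$. Averaging with weights $k$ and $1$ gives
$$\max\{d-q,\ E(q)\}\ \ge\ \frac{k(d-q)+E(q)}{K}\ \ge\ \Big(1-\frac1K\Big)(d-\lambda).$$
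For $K\ge3$ and $q\le1$, the term $d-q$ alone is at least this large. We obtain:

**Corollary.** *Let $K\ge3$. Suppose a method enumerates all paths through the top $d-q$ levels and writes out a depth-$q$ table or tree list. Then, for every choice of $q$, its worst-case time is $\Omega\big(n^{(1-1/K)(d-\lambda)}\big)$.*

## 4 The DEEPOFL Algorithm

A small table does not by itself give a fast algorithm, because we must also find the region that contains a given posterior. Standard search structures for a general convex subdivision in high dimension are much larger than the number of its regions. We instead search the formula itself, storing information only at vertices.

### 4.1 Counting Vertices

A *vertex* of a formula $g$ is a point $v\in\Delta$ such that $(v,g(v))$ is a vertex of the polyhedron $\{(x,z):x\in\Delta,\ z\ge g(x)\}$. We show that a formula of height $h\ge1$ with $\rho$ terms has
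$$O\big(\rho^k\,n^{k(h-1)}\big)\text{ vertices.}\tag{6}$$
The idea is that each vertex creates its own member in the overlay of $k+1$ slightly shifted copies of $g$.

Fix a vector $u$ on which distinct gradients of strategies have distinct inner products. Let $v$ be a vertex in the interior of $\Delta$. The gradients of the strategies that are optimal at $v$ have a $k$-dimensional convex hull $Q_0$.

For $j=0,\dots,k$, let $a_j$ be the point of $Q_j$ that is largest in direction $u$. For $j<k$, let $Q_{j+1}$ be a facet of $Q_j$ that omits $a_j$, and let $e_{j+1}$ be a direction whose maximizers over $Q_j$ form $Q_{j+1}$. The points $a_0,\dots,a_k$ are affinely independent, because each lies outside the affine hull of the later ones.

For small $\delta>0$, put $x_v=v+\sum_{j=1}^k\delta^{2j}e_j$. At the point $x_v+\delta^{2j+1}u$, strategies are ranked first by their values at $v$, then by their slopes along $e_1,\dots,e_j$, and then by their slopes along $u$. So the optimal affine function there is the one that is optimal at $v$ and has gradient $a_j$. One value of $\delta$ works for all of the finitely many vertices.

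Now overlay the $k+1$ formulas $x\mapsto g(x+\delta^{2j+1}u)$. The member that contains $x_v$ determines $k+1$ affine functions with affinely independent gradients. They agree at $v$ and nowhere else, so this member determines $v$.

By Section 3.3, the overlay has at most $(k+1)\rho^kM_{h-1}(rk)$ members, which gives the bound (6) for interior vertices. For a vertex on the boundary of $\Delta$, apply the same argument in the affine hull of the smallest face that contains it. There are only constantly many faces, so (6) follows.

### 4.2 Implementation

We first show how to evaluate $V_q^U$ at many posteriors. Write it out as a formula, repeating terms so that every subformula of positive height has exactly $n$ of them. All strategies have $O(L)$-bit coefficients, and all subformulas take values in $[0,1]$ on $\Delta$.

**Sampling the terms:** Let $J$ be a large constant and let $\theta=n^{1/J}$. For each subformula $g$ of positive height, order its terms randomly. For $j=0,\dots,J$, let $R_j$ consist of the first $\lceil\theta^j\rceil$ terms, and let $g_j$ be their maximum. Thus $g_J=g$. The *conflict list* of a point $x$ is
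$$C_j(x)=\{i:\phi_i(x)>g_j(x)\}.$$
For any constant $a$, with probability at least $1-n^{-a}$,
$$|C_j(x)\cap R_{j'}|=O(\theta^{j'-j}\log n)\quad\text{for all }g,\ x\text{ and }j<j'.\tag{7}$$

To see this, rank the terms of $g$ by their values at $x$, breaking ties by their original indices. The ranking is constant on each face of an arrangement of $n^{O(1)}$ hyperplanes in $\mathbb R^k$, so only $n^{O(1)}$ rankings occur. Given $R_{j'}$, the probability that $R_j$ misses its $s$ highest-ranked members is at most $\exp(-s\theta^{j-j'}/2)$. A union bound gives (7).

**Splitting a point into vertices:** We use Theorem 6.5.11 of Grötschel, Lovász and Schrijver (1988). It takes a rational polytope, given by a separation oracle and a bound on the bit length of its inequalities, and a rational point in that polytope. In oracle-polynomial time, it expresses the point as a convex combination of affinely independent vertices.

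Apply this to the point $(x,g_j(x))$ in the polytope $\{(x',z):x'\in\Delta,\ g_j(x')\le z\le2\}$. A procedure that returns optimal strategies for $g_j$ provides the oracle. By convexity of $g_j$, no vertex with $z=2$ receives positive weight. We obtain at most $k+2$ vertices $v$ of $g_j$, with convex weights $\alpha_v$, such that
$$x=\sum_v\alpha_vv,\qquad g_j(x)=\sum_v\alpha_vg_j(v).$$
Call this set of vertices SPLIT$(g,j,x)$. If a term $\phi_i$ is at most $g_j$ at each of them, then its convexity gives $\phi_i(x)\le g_j(x)$. Hence
$$C_j(x)\subseteq\bigcup_{v\in\mathrm{SPLIT}(g,j,x)}C_j(v).\tag{8}$$

**Evaluating a formula:** Figure 1 gives the procedures. SPLIT$(g,j,\cdot)$ uses EVAL$(g,j,\cdot)$ as its oracle. To evaluate a term, we call EVAL$(\cdot,J,\cdot)$ on its $r$ subformulas, or compute them directly if they have height $0$.

```
EVAL(g, j, x)        [returns an optimal strategy of g_j at x]
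  If j = 0, evaluate the single term of R_0 and return its strategy
  Return the best of EVAL(g, j-1, x) and the strategies of the terms in
      R_j ∩ CONFLICTS(g, j-1, v),  for v in SPLIT(g, j-1, x)

CONFLICTS(g, j, v)   [returns C_j(v), for a vertex v of g_j, j < J]
  If (g, j, v) is not in the cache:
     If j = 0, the candidates are all terms of g
     Otherwise they are the terms in
         CONFLICTS(g, j-1, v'),  for v' in SPLIT(g, j-1, v)
     Keep the candidates whose value at v exceeds that of EVAL(g, j, v)
     Cache this list, and also its intersection with R_(j+1)
  Return a pointer to the cached lists
```
Figure 1: The evaluation procedures of DEEPOFL.

Correctness follows by induction on the height and on $j$, using (8) and $C_j\subseteq C_{j-1}$. It does not depend on the random orders. The calls nest to constant depth, so all numbers have $L^{O(1)}$ bits.

**Running time:** Assume (7), and first leave out the work of filling the cache. A call EVAL$(g,j,\cdot)$ makes $L^{O(1)}$ calls to EVAL$(g,j-1,\cdot)$ and evaluates $O(\theta\log n)$ terms. By induction, an evaluation at height $h$ costs $\theta^hL^{O(1)}$.

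Each cache entry is filled at most once. For $g$ of height $h$, (6) allows $O(\theta^{jk}n^{k(h-1)})$ entries $(g,j,v)$. By (7), each has $O(n\theta^{1-j}\log n)$ candidates. Since $\theta^{j(k-1)}\le n^{k-1}$, filling them all costs at most $n^{kh}\theta^{q+1}L^{O(1)}$, with nested fills charged to their own entries.

There are $O(n^{q-h})$ subformulas of height $h$. Taking $J\ge(q+1)/\varepsilon$, we can therefore evaluate $V_q^U$ at any $N$ posteriors of $O(L)$ bits in time
$$(N+n^{kq})\,n^{\varepsilon}L^{O(1)}.\tag{9}$$

**Avoiding repeated features:** Below a path that has used the feature set $B$, we need $V_q^{\mathcal F\setminus B}$. Number the features in binary. Let $\mathcal U$ be the family of all feature sets of size at least $q$ that are defined by a Boolean function of at most $dr^q$ bit positions. This family has $(\log n)^{O(1)}$ members.

Let $A$ be the feature set of an optimal subtree that avoids $B$, so that $q\le|A|\le r^q$. For each pair in $A\times B$, choose a position at which the two numbers differ. The features that agree on all chosen positions with some member of $A$ form a set in $\mathcal U$. This set contains $A$ and avoids $B$. Therefore
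$$V_q^{\mathcal F\setminus B}=\max\{V_q^U:U\in\mathcal U,\ U\cap B=\emptyset\}.$$

DEEPOFL sets $q=\lfloor d/K\rfloor$ and keeps one evaluation structure for each $U\in\mathcal U$. It enumerates the $O(n^{d-q})$ paths of length $d-q$, finds an optimal subtree below each path of positive probability, and combines the results by (1). As $kq\le d-q$, the bound (9) yields:

**Theorem 2.** *Fix $K\ge2$, $r\ge2$, $d$ and $\varepsilon>0$. Given an NB model with $n$ features and $L$-bit probabilities, DEEPOFL always returns an optimal depth-$d$ tree. With probability at least $1-1/n$, it runs in time $n^{d-\lfloor d/K\rfloor+\varepsilon}L^{O(1)}$. The hidden constants depend on $K$, $r$, $d$ and $\varepsilon$.*

## 5 A Limit for All Algorithms

Theorem 2 saves nothing when $K>d$. We now show that, under SETH, some such degradation is unavoidable. Fix $d\ge2$.

We use SETH in its sparsified, randomized form (Impagliazzo & Paturi 2001; Impagliazzo, Paturi, & Zane 2001). It states that for every $\eta>0$ there is a $\mu$ such that no bounded-error algorithm decides CNF satisfiability, with $N$ variables and $\mu N$ clauses, in time $O(2^{(1-\eta)N})$.

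Following Williams (2005), split the variables into $d$ groups. For each assignment to a group, list the 0/1 vector that marks the clauses it leaves unsatisfied. This gives $d$ lists of at most $2^{\lceil N/d\rceil}$ vectors. The CNF is satisfiable exactly when one can choose a vector $x^j$ from each list $j$ so that no coordinate is $1$ in all of them. Call such a tuple *orthogonal*.

### 5.1 Encoding Orthogonality

Cut each vector $x^j$ into $m\ge2$ blocks $x^j_1,\dots,x^j_m$ of $b\ge2$ bits, padding with zeros. A *code* is a map $\psi:\{0,1\}^b\to\mathbb Z$ such that the number
$$\Sigma=\sum_{i=1}^m\prod_{j=1}^d\psi(x^j_i)$$
determines whether the tuple is orthogonal. We need codes with entries of absolute value $m^{O(b)}$. In this subsection, constants hidden in the exponent of $m$ depend only on $d$.

**Existence:** We use two published facts.

1. There are a prime $p$ and a constant $A\ge1$ with the following property. For every power of two $D\ge2$, some totally real number field of degree $D$ has discriminant at most $A^D$, and $p$ splits completely in it. These fields come from an infinite unramified 2-class field tower with prescribed splitting (Golod & Shafarevich 1964; Tsfasman & Vlăduţ 2002).
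2. The covering radius of a lattice in $\mathbb R^D$, times the length of a shortest nonzero vector of its dual, is at most $D/2$ (Banaszczyk 1993).

Take such a field with $b\le D<2b$. Embed its ring of integers $\mathcal O$ in $\mathbb R^D$ by the real embeddings $\sigma_1,\dots,\sigma_D$. The dual lattice is the inverse different, whose nonzero elements have absolute field norm at least $A^{-D}$. By the AM–GM inequality, they have length at least $\sqrt D/A$. So $\mathcal O$ has covering radius at most $A\sqrt D/2$.

Choose $a$ with $m<p^a\le pm$, and put $B=Ap^a$. Complete splitting gives a ring isomorphism $\mathcal O/p^a\mathcal O\cong(\mathbb Z/p^a\mathbb Z)^D$. By the covering bound, each $x\in\{0,1\}^b$ has a representative $\alpha_x\in\mathcal O$ with residues $(x,0,\dots,0)$ and
$$\frac1D\sum_l\sigma_l(\alpha_x)^2\le B^2.$$

For a tuple, let $\xi=\sum_i\prod_j\alpha_{x^j_i}$. Each of its first $b$ residues counts the blocks in which the corresponding coordinate is $1$ in all $d$ vectors. This count is less than $p^a$. So $\xi\in p^a\mathcal O$ exactly when the tuple is orthogonal.

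Let $\zeta$ be the difference between the values of $\xi$ for an orthogonal tuple and a non-orthogonal one. It is a nonzero algebraic integer, and a signed sum of $2m$ products. Subadditivity of $t\mapsto t^{2/d}$, followed by AM–GM within each product, gives
$$\frac1D\sum_l|\sigma_l(\zeta)|^{2/d}\le2mB^2.$$
We also have $\prod_l|\sigma_l(\zeta)|\ge1$. Applying AM–GM to the embeddings other than $\sigma_1$ now gives
$$|\sigma_1(\zeta)|\ge(4mB^2)^{-dD/2}=m^{-O(b)}.$$

Let $\psi(x)$ be the integer nearest to $\Lambda\sigma_1(\alpha_x)$, where $\Lambda\ge1$. Since $|\sigma_1(\alpha_x)|\le B\sqrt D$, the number $\Sigma/\Lambda^d$ is within $md(B\sqrt D+1)^{d-1}/\Lambda$ of $\sigma_1(\xi)$. A suitable $\Lambda=m^{O(b)}$ therefore keeps the two kinds of tuple apart, and $\psi$ is a code of the required size.

**Construction:** Let $m$ be constant and $b$ large. We can find a code without computing any number field.

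Put $b_0=\lceil\frac12\log_2b\rceil$. Exhaustive search finds a code $\psi_0$ for block length $b_0$, with entries $m^{O(b_0)}$, in time $2^{O(\sqrt b\log b)}$. Choose $Y=m^{O(b_0)}$ larger than $b$ and larger than twice every value of $|\Sigma|$ for $\psi_0$. Take $\lceil b/b_0\rceil$ distinct primes between $Y$ and $Y^2$.

Cut a $b$-bit block into pieces of $b_0$ bits, again padding with zeros. Define $\psi$ to be the least nonnegative integer that is congruent, modulo the $l$-th prime, to $\psi_0$ of the $l$-th piece. Its entries are $m^{O(b)}$. The residue of $\Sigma$ modulo the $l$-th prime determines the corresponding sum for $\psi_0$, and so whether the $l$-th pieces are orthogonal.

Thus, in time $m^{O(b)}$, we can list a set $W$ of integers between $0$ and $m^{O(b)}$ such that a tuple is orthogonal exactly when $\Sigma\in W$.

### 5.2 From Products to Trees

Fix $v\in W$. As $\Sigma-v$ is a sum of $m+1$ products, we can write
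$$\frac{(\Sigma-v)^2}{Z^d}=\sum_{e=1}^{\rho}\prod_{j=1}^d a_{j,e}(x^j),\qquad\rho=(m+1)^2.$$
Here $Z$ is an $O(N)$-bit integer, chosen so that all the rationals $a_{j,e}(x^j)$ lie in $[-1,1]$.

**The model:** There are $K=1+d+2^{d-1}\rho$ equally likely classes:

- a background class $0$;
- one *guard* for each of the $d$ lists;
- a class $(e,s)$ for each $e\le\rho$ and each $s\in\{\pm1\}^d$ with $\prod_js_j=1$.

Each listed vector becomes a feature, whose values are the names of the classes. Under class $0$, every feature shows $0$. Under a class $c\ne0$, a feature $F$ shows $0$ with probability $\nu_{F,c}$, and otherwise shows $c$.

For the feature of a vector $x$ in list $j$, let $\nu_{F,c}=0$ for guard $j$ and $\nu_{F,c}=1$ for the other guards. For the remaining classes, let
$$\nu_{F,(e,s)}=\frac{1+s_j\,a_{j,e}(x)}{K}.$$

**Its optimal trees:** Any nonzero outcome identifies the class, and the all-zero leaf is optimally labeled $0$. So the error of a tree is
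$$\frac1K\sum_{c\ne0}\ \prod_{F\text{ on the all-zero path}}\nu_{F,c}.$$
If this path misses a list, that list's guard contributes $1/K$.

Otherwise the path takes one vector $x^j$ from each list, and the guards contribute nothing. Expand the products and sum over $s$. Every monomial cancels except the constant and the full product. The error is therefore
$$\frac{2^{d-1}}{K^{d+1}}\sum_{e=1}^\rho\Big(1+\prod_ja_{j,e}(x^j)\Big)=\frac{2^{d-1}}{K^{d+1}}\Big(\rho+\frac{(\Sigma-v)^2}{Z^d}\Big).$$
This is at most $2K^{-d}$, which is less than $1/K$. Hence the all-zero path of an optimal tree gives a tuple that minimizes $(\Sigma-v)^2$.

**The time bound:** Given $0<\varepsilon\le1$, let $\eta=\varepsilon/(3d)$, and take the corresponding $\mu$ from SETH. Put $b=\lceil\mu N/m\rceil$. Choose the constant $m$ so large that all the $m^{O(b)}$ bounds above are $O(2^{\eta N})$. This fixes $K$.

For each $v\in W$, build the model, find an optimal tree, and check whether its tuple is orthogonal. If the CNF is satisfiable, some $v$ produces an orthogonal tuple. Each model has $n=\Theta(2^{N/d})$ features and $O(\log n)$-bit probabilities.

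An algorithm with running time $n^{d-\varepsilon}L^{O(1)}$ would thus decide satisfiability in time $2^{\eta N}2^{(1-3\eta)N}N^{O(1)}$, contradicting SETH. We conclude:

**Theorem 3.** *Assume randomized SETH. For every $d\ge2$ and $\varepsilon>0$, there is a constant $K$ such that no bounded-error algorithm finds optimal depth-$d$ trees, for NB models with $K$ classes and $K$-valued features, in time $n^{d-\varepsilon}L^{O(1)}$. This holds even with a uniform prior and $L=O(\log n)$.*

## 6 Conclusion

**Extensions:** (1) The Corollary applies only to methods that write out a table or a tree list. Theorem 3 applies to all algorithms, but its $K$ is at least exponential in $d$, and its features are many-valued. It remains open whether an arbitrary algorithm can save substantially more than $d/K$ levels for a small fixed $K$. (2) The exponents in the Corollary and Theorem 2 differ by less than $1+\lceil\log_r(K-1)\rceil+\varepsilon$, and we have not closed this gap. (3) The constants in DEEPOFL are large, and we make no claim about its speed in practice.

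**Contributions:** For fixed $K\ge3$ and $q\ge2$, we found the exact worst-case order of growth of a depth-$q$ opt-feature table with convex regions. It limits the saving from tabulation to $d/K+O(\log K)$ levels. We gave a randomized exact algorithm that saves $\lfloor d/K\rfloor$ levels, up to a factor $n^\varepsilon L^{O(1)}$. We also showed that, under randomized SETH, no fixed polynomial speedup holds for all constant numbers of classes and feature values. The dependence of the best subtree on the posterior extends to every number of classes, but under this hypothesis the running time of OPTNBDT does not.
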